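# Large Dimensional Estimation of Spectral Moments with Outliers: Low-Degree Lower Bounds and Matching Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the moments $\frac1N\operatorname{tr}\mathbf C^p$ of a bounded $N\times N$ covariance matrix can be estimated from $n$ complex Gaussian samples, when $N/n\to c\in(0,1)$ and a fixed fraction $\varepsilon<1/2$ of the samples are outliers. For each $p\ge4$, we obtain two bounds that match up to logarithmic factors. First, we construct outliers, independent of the legitimate samples given $\mathbf C$, that hide a change of order $\min\{1,(n^{p-4}/\ell^{p-2})^{1/4}\}$ in the $p$-th moment from all polynomial tests of degree $2\ell$. Second, we give semidefinite programs of size $n^{O(\ell)}$ that reach this accuracy against arbitrary outliers. Both bounds hold for $1\le\ell\le n/(4\log n)$. The first three moments can be estimated consistently by programs of polynomial size, and the fourth by programs of quasi-polynomial size. From the fifth on, the critical degree is $n^{(p-4)/(p-2)}$. The same outliers defeat every Maronna M-estimator of scatter. The lower bound concerns polynomial tests and these estimators, and is not a hardness proof for all algorithms.

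## I. Introduction

When the dimension $N$ is comparable to the sample size $n$, a covariance matrix $\mathbf C$ cannot be estimated consistently in spectral norm. Its spectral moments $\mu_p(\mathbf C)\triangleq\frac1N\operatorname{tr}\mathbf C^p$ can be, and much of large dimensional inference rests on this fact [2], [3], [4]. The usual moment estimators, however, assume that all samples follow the same law.

Morales-Jimenez, Couillet and McKay [1] analyzed Maronna's M-estimators for data made of legitimate samples and deterministic outliers; see [5], [6] for later developments. They computed the asymptotic spectral moments of these estimators. In their example with $5\%$ of outliers, Huber's weight function brings the errors on the normalized moments of orders $2,3,4$ down from $8.2\%$, $13\%$, $17\%$ to $1.1\%$, $1.8\%$, $2.4\%$. This raises the question of whether a better procedure can remove the remaining error, and at what cost.

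Existing results in robust statistics do not settle the question. The minimax error in spectral norm [7] does not vanish in this regime. The computational lower bounds for covariance estimation in [8], [9] perturb $\mathbf C$ in one direction, and the testing bound of [10] perturbs it by a bounded amount in Frobenius norm. Such perturbations leave every $\mu_p$ asymptotically unchanged.

We show that the answer depends on the order $p$ and is governed by

$$\delta_p(n,\ell)\triangleq\min\Big\{1,\Big(\frac{n^{p-4}}{\ell^{\,p-2}}\Big)^{1/4}\Big\},$$

where $\ell$ measures the degree of the procedure. The moments of order at most four can be freed from the effect of outliers at polylogarithmic degree. The fifth requires degree about $n^{1/3}$, the sixth about $n^{1/2}$, and so on. To our knowledge, neither bound was known.

The tradeoff has the same form as in tensor PCA [11], [12], and we use several tools from that area and from algorithmic robust statistics. The lower bound is stated in the low-degree framework [12], [13]. It uses the conditioning argument of Schramm and Wein [14], which [15] adapted to tests between two structured laws. The estimator follows the sum-of-squares approach of [16], [17]. It applies the unbiased cycle statistics of [3], [4] and certifies them with a Kikuchi matrix [11], after the Cauchy–Schwarz step used in [18]. The closest earlier certificates are those of [9], which bound sums of the same cycles from above on sparse subsets of samples. The case $p=2$ resembles the robust estimation of the density of a random graph [19].

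Two ingredients are new. One is an explicit law of outliers whose positions cancel exactly from the first $p-1$ orders of the moment generating function of the Gram matrix. The other is a norm bound for a Kikuchi matrix whose entries are strongly dependent.

Section II sets up the problem and Section III states the results. Section IV constructs the outliers, Section V constructs the estimator, and Section VI concludes. Proofs are in the appendices.

*Notations:* $(\cdot)^\dagger$ is the conjugate transpose. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The law $\mathcal W_K(\nu)$ is that of $\mathbf X^\dagger\mathbf X$, where $\mathbf X$ is $\nu\times K$ with independent $\mathcal{CN}(0,1)$ entries. A polynomial in $\mathbf Y$ is a polynomial in the real and imaginary parts of its entries. For a permutation $\pi$, $|\pi|$ is the number of points minus the number of cycles. Elements of $S_d$ act on $(\mathbb C^n)^{\otimes d}$ by permuting the factors. The letter $A$ denotes constants that depend only on $p,c,\varepsilon$ and may change from line to line.

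## II. System Model and Motivation

We observe $\mathbf Y=[\mathbf y_1,\dots,\mathbf y_n]\in\mathbb C^{N\times n}$ under the following conditions.

**Assumption 1 (Growth rate).** As $n\to\infty$, $N/n\to c\in(0,1)$. The order $p$ and the fraction $\varepsilon\in(0,1/2)$ are fixed.

**Assumption 2 (Data).** The matrix $\mathbf Y$ is obtained from $n$ independent $\mathcal{CN}(0,\mathbf C)$ columns, with $\|\mathbf C\|\le2$, by replacing at most $\varepsilon n$ of them with outliers.

The outliers are *oblivious* if their positions and values are independent of the legitimate samples, given $\mathbf C$. Conditioning on them then gives the deterministic outliers of [1]. Our lower bound uses only oblivious outliers. Our upper bound allows outliers chosen after seeing all the samples.

A Maronna estimator is a positive definite solution of

$$\hat{\mathbf C}=\frac1n\sum_{i=1}^n u\Big(\frac1N\mathbf y_i^\dagger\hat{\mathbf C}^{-1}\mathbf y_i\Big)\mathbf y_i\mathbf y_i^\dagger .\tag{1}$$

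Here $u:[0,\infty)\to(0,\infty)$ is continuous and non-increasing, and $\phi(x)\triangleq xu(x)$ is strictly increasing with limit larger than one. Such an estimator judges each sample by a single quadratic form. To see how much more can be achieved, we allow statistics that compare many samples at once.

## III. Main Results

**Theorem 1 (Lower bound).** *Let Assumption 1 hold and let $p\ge3$. There is $\eta=\eta(p,c,\varepsilon)>0$ such that, for all large $n$ and all integers $1\le\ell\le\eta n$, one can find diagonal matrices $\mathbf\Lambda,\mathbf\Lambda'$ with diagonal entries in $[1,2]$, and laws $P,Q$ for $\mathbf Y$, with the following properties. Let $\mathbf U$ be a Haar unitary matrix.*

1. *Under $Q$, the samples are $\mathcal{CN}(0,\mathbf U\mathbf\Lambda'\mathbf U^\dagger)$, independent given $\mathbf U$, and there are no outliers.*
2. *Under $P$, Assumption 2 holds given $\mathbf U$, with $\mathbf C=\mathbf U\mathbf\Lambda\mathbf U^\dagger$ and oblivious outliers.*
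3. *We have $\mu_k(\mathbf\Lambda)=\mu_k(\mathbf\Lambda')$ for $k<p$, and $\mu_p(\mathbf\Lambda)-\mu_p(\mathbf\Lambda')\ge\eta\,\delta_p(n,\ell)$.*
4. *Every real polynomial $f$ in $\mathbf Y$ of degree at most $2\ell$ satisfies*

$$|\mathrm E_Pf-\mathrm E_Qf|\le\ell^{-(p-2)/4}\sqrt{\operatorname{Var}_Qf}.\tag{2}$$

**Remark 1 (Estimation).** Suppose that such an $f$ estimates $\mu_p$ with root mean square error at most $r$ under both laws. Both biases and $\sqrt{\operatorname{Var}_Qf}$ are then at most $r$. Hence (2) gives $r\ge\eta\,\delta_p(n,\ell)/3$.

**Theorem 2 (Upper bound).** *Let Assumptions 1–2 hold. For each integer $1\le\ell\le n/(4\log n)$, there is a randomized estimator $\hat\mu_p$, defined by polynomially many semidefinite feasibility problems of size $n^{O(\ell)}$, such that*

$$|\hat\mu_p-\mu_p(\mathbf C)|\le\begin{cases}A(\log n)^{2p}\,\delta_p(n,\ell)&\text{if }p\ge4,\\ A\,n^{-1/17}&\text{if }p\le3\text{ and }\ell=1.\end{cases}$$

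*This holds with probability tending to one, uniformly over $\mathbf C$ and the outliers.*

For $p\ge4$, the estimator is therefore consistent at $\ell=\lceil n^{(p-4)/(p-2)}\log^{17}n\rceil$. For $p\ge5$, Theorem 1 gives a non-vanishing gap at $\ell=\lfloor n^{(p-4)/(p-2)}\rfloor$. This identifies the critical exponent.

The construction also gives an unconditional statement about the estimators of [1].

**Corollary 1 (Maronna's estimators).** *In Theorem 1, take $p\ge5$ and $\ell=\lfloor n^{(p-4)/(p-2)}\rfloor$, so that the $p$-th population moments differ by at least $\eta$. Let $\mathbf S\triangleq\frac1n\mathbf Y\mathbf Y^\dagger$. For every fixed $u$, every positive definite solution of (1) and every fixed $k$,*

$$\Big\|\hat{\mathbf C}-\frac{\mathbf S}{\phi^{-1}(1)}\Big\|\to0,\qquad \mu_k(\hat{\mathbf C})-\frac{\mathrm E_Q\,\mu_k(\mathbf S)}{\phi^{-1}(1)^k}\to0$$

*in probability, under both $P$ and $Q$. Moreover, $\|\mathbf S\|\le18$ with probability tending to one.*

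No choice of $u$, followed by any correction based on the limiting spectrum of $\hat{\mathbf C}$, can thus recover $\mu_p(\mathbf C)$. Since $\mathbf C\succeq\mathbf I$, the bound on $\|\mathbf S\|$ shows that these outliers satisfy, with high probability, the boundedness condition of [1, Assumption 1].

## IV. Hidden Outliers Scenario

We now construct $P$ and $Q$. Set $N_1=\dots=N_p\triangleq\lfloor N/(2p)\rfloor$ and $N_0\triangleq N-pN_1\ge N/2$. The number of outliers is

$$K\triangleq\lfloor\min\{\varepsilon n,N_1/2\}\rfloor .$$

For $j=0,\dots,p$, define

$$\omega_j\triangleq(-1)^{p-j}\binom pj,\qquad \beta_j\triangleq\frac jp,\qquad\lambda_j\triangleq1+\beta_j\frac Kn,\qquad t_j\triangleq1-\frac{\beta_j}{\lambda_j}\in[0,1].$$

Let $m$ be a positive integer with $2^pm\le N_1/2$. The eigenvalue $\lambda_j$ has multiplicity $N_j$ in $\mathbf\Lambda'$, and multiplicity $N_j+m\omega_j\ge K$ in $\mathbf\Lambda$. The $\omega_j$ are the coefficients of a $p$-th finite difference. Hence both matrices have size $N$, their first $p-1$ moments agree, and

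$$\mu_p(\mathbf\Lambda)-\mu_p(\mathbf\Lambda')=\frac mN\,p!\,\Big(\frac K{pn}\Big)^p.\tag{3}$$

Where $\omega_j<0$, the outliers must behave as if a Wishart component had been subtracted from their Gram matrix. The next lemma shows that this is possible.

**Lemma 1 (Wishart deconvolution).** *Let $t\in[0,1]$, and let $\nu,k$ be integers with $\nu\ge K$ and $\nu+k\ge K$. The integer $k$ may be negative. There is a random positive semidefinite $K\times K$ matrix $\mathbf H$ such that, for $\mathbf T$ near zero,*

$$\mathrm E\,e^{\operatorname{tr}\mathbf T\mathbf H}=\det(\mathbf I-\mathbf T)^{-\nu}\det(\mathbf I-t\mathbf T)^{-k}.$$

To sample from $P$, draw the following objects independently:

- a Haar unitary matrix $\mathbf U$;
- a uniform $K$-subset $\mathcal O\subset\{1,\dots,n\}$;
- for each $j$, a matrix $\mathbf H_j$ from Lemma 1 with $(\nu,k,t)=(N_j,m\omega_j,t_j)$;
- standard complex Gaussian vectors $\mathbf x_i\in\mathbb C^N$.

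Pad $(\lambda_j\mathbf H_j)^{1/2}$ with zero rows to height $N_j+m\omega_j$. Stack these blocks, in the order of the eigenspaces of $\mathbf\Lambda$, into $\mathbf A\in\mathbb C^{N\times K}$. The columns of $\mathbf Y$ indexed by $\mathcal O$ are those of $\mathbf U\mathbf A$, and the others are $\mathbf U\mathbf\Lambda^{1/2}\mathbf x_i$.

Let $\mathbf G\triangleq\mathbf Y^\dagger\mathbf Y$, and let $\Psi_P(\mathbf T)$ and $\Psi_Q(\mathbf T)$ be the expectations of $e^{\operatorname{tr}\mathbf T\mathbf G}$ under the two laws. Encode the outlier positions in the centered matrix $\mathbf\Sigma\triangleq\frac Kn\mathbf I-\operatorname{diag}(\mathbf 1_{\mathcal O})$.

**Lemma 2 (Exact cancellation).** *For $\mathbf T$ near zero and $\mathbf W\triangleq(\mathbf I-\mathbf T)^{-1}\mathbf T$,*

$$\frac{\Psi_P(\mathbf T)}{\Psi_Q(\mathbf T)}=\mathrm E\exp\Big(\sum_{k\ge p}\frac{\rho_k}k\operatorname{tr}(\mathbf W\mathbf\Sigma)^k\Big),\qquad\rho_k\triangleq m\sum_{j=0}^p\omega_j\beta_j^k.\tag{4}$$

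The positions of the outliers enter (4) only through products of at least $p$ centered labels. This is why the problem behaves like tensor PCA of order $p$.

## V. Arbitrary Outliers Scenario

We now construct the estimator, first for $p\ge3$. Choose at random, independently of the data, disjoint groups $V_1,\dots,V_p$ of $n_0\triangleq\lfloor n/p\rfloor$ sample indices. For $e=(i_1,\dots,i_p)\in V_1\times\dots\times V_p$, let

$$\tau_e\triangleq\frac1N\operatorname{tr}\big(\mathbf y_{i_1}\mathbf y_{i_1}^\dagger\cdots\mathbf y_{i_p}\mathbf y_{i_p}^\dagger\big),\qquad x_e\triangleq x_{i_1}\cdots x_{i_p}.$$

In the absence of outliers, $\mathrm E\,\tau_e=\mu\triangleq\mu_p(\mathbf C)$.

We regard polynomials in $x$ as functions on $\{0,1\}^n$. Let $\mathrm{SOS}$ be the cone of sums of squares of real polynomials of degree at most $p\ell$. It is preserved when variables are set to $0$ or $1$. Define the tolerance

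$$\delta\triangleq A_0(\log n)^{2p}\big(n^{p-4}/\ell^{\,p-2}\big)^{1/4}\quad(p\ge4),\qquad\delta\triangleq n^{-1/17}\quad(p=3,\ \ell=1),$$

where $A_0$ is a sufficiently large constant.

**Proposition 1 (Certificate).** *Let $p\ge4$ and $1\le\ell\le n/(4\log n)$, or let $p=3$ and $\ell=1$. For a sample without outliers and all large $n$, with probability at least $1-n^{-2}$,*

$$\delta\pm n_0^{-p}\sum_e(\operatorname{Re}\tau_e-\mu)\,x_e\in\mathrm{SOS}.\tag{5}$$

Thus every selection containing a fixed fraction of each group gives nearly the same estimate. We search for a relaxed selection of the observed samples with this property.

Put $\varepsilon'\triangleq(\varepsilon+1/2)/2$. Call $\mu'\in\delta\mathbb Z\cap[0,2^p]$ *feasible* if there is a linear functional $\tilde{\mathrm E}$, on polynomials of degree at most $2p\ell$ in $w\in\{0,1\}^n$, such that:

- (a) $\tilde{\mathrm E}1=1$, and $\tilde{\mathrm E}$ is nonnegative on $\mathrm{SOS}$;
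- (b) $\sum_{j\in V_r}\tilde{\mathrm E}[w_Iw_j]\ge(1-\varepsilon')n_0\tilde{\mathrm E}[w_I]$ for every $r$ and every monomial $w_I$ of degree less than $p$;
- (c) both polynomials $2\delta\pm n_0^{-p}\sum_e\tilde{\mathrm E}[w_e](\operatorname{Re}\tau_e-\mu')\,x_e$ belong to $\mathrm{SOS}$.

For fixed $\mu'$, this is a semidefinite feasibility problem of size $n^{O(\ell)}$. We let $\hat\mu_p$ be any feasible value, or zero if there is none.

For $p\in\{1,2\}$, we use the procedure with three groups, replacing $\mathbf y_i\mathbf y_i^\dagger$ by $\mathbf I$ in the last $3-p$ groups.

## VI. Discussion and Concluding Remarks

The moment errors reported in [1] are not inherent in the problem. For Gaussian legitimate data, the moments of orders two to four can be recovered consistently under any fixed fraction of outliers below one half. Beyond order four, the improvement has a price that grows with the order, and no weight function in Maronna's class avoids it.

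The results have several limitations. Low-degree bounds are commonly read as evidence of computational hardness, but general conjectures to that effect have counterexamples [20], [21]. Theorem 1 asserts only (2). The constants deteriorate quickly with $p$, as (3) shows, and the semidefinite programs are not meant for practical use. The proofs use complex Gaussian samples, whereas [1] allows more general entries. Finally, the outliers of Section IV are drawn jointly, so Theorem 1 does not address the independent outliers of [1, Section V].

## Appendix A: Proof of Theorem 1

### A. Proof of Lemma 1

If $k\ge0$, add a $\mathcal W_K(\nu)$ matrix and $t$ times an independent $\mathcal W_K(k)$ matrix.

Let $k<0$. Put $\nu'=\nu+k\ge K$ and $\mathbf R=(\mathbf I-\mathbf T)^{-1}$. Since $(\mathbf I-t\mathbf T)\mathbf R=t\mathbf I+(1-t)\mathbf R$, the required function is

$$\det(\mathbf R)^{\nu'}\det\big(t\mathbf I+(1-t)\mathbf R\big)^{|k|}.$$

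The second determinant is a nonnegative combination of the elementary symmetric functions of the eigenvalues of $\mathbf R$. By Pieri's rule [22], its $|k|$-th power is a finite sum $\sum_\kappa c_\kappa s_\kappa(\mathbf R)$ of Schur polynomials, with $c_\kappa\ge0$ and partitions $\kappa$ having at most $K$ rows.

For $\mathbf H\sim\mathcal W_K(\nu')$, the classical Laplace transform formula [23] reads

$$\mathrm E\big[e^{\operatorname{tr}\mathbf T\mathbf H}s_\kappa(\mathbf H)\big]=(\nu')_\kappa\det(\mathbf R)^{\nu'}s_\kappa(\mathbf R),\qquad(\nu')_\kappa\triangleq\prod_{(i,j)\in\kappa}(\nu'+j-i)>0.$$

Schur polynomials are nonnegative on positive semidefinite matrices. Hence $\sum_\kappa c_\kappa s_\kappa(\mathbf H)/(\nu')_\kappa$ is a nonnegative density with respect to $\mathcal W_K(\nu')$, and it has the required transform. Taking $\mathbf T=0$ shows that its mass is one. ∎

### B. Proof of Lemma 2

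By analyticity we may take $\mathbf T$ Hermitian. Condition on $\mathcal O$, and partition $\mathbf T$ into legitimate indices (1) and outlier indices (2). The matrix $\mathbf G$ is a sum of independent terms $\lambda_j\mathbf G_j$, where $\mathbf G_j$ is the Gram matrix of $[\mathbf X_j,\mathbf B_j]$. Here $\mathbf X_j$ is standard Gaussian with $N_j+m\omega_j$ rows, and $\mathbf B_j^\dagger\mathbf B_j=\mathbf H_j$.

Let $\tilde{\mathbf T}=\mathbf T_{22}+\mathbf T_{21}(\mathbf I-\mathbf T_{11})^{-1}\mathbf T_{12}$. Integrating over $\mathbf X_j$ and then applying Lemma 1 gives

$$\mathrm E\,e^{\operatorname{tr}\mathbf T\mathbf G_j}=\det(\mathbf I-\mathbf T_{11})^{-N_j-m\omega_j}\det(\mathbf I-\tilde{\mathbf T})^{-N_j}\det(\mathbf I-t_j\tilde{\mathbf T})^{-m\omega_j}.$$

By the Schur complement formula, for every $t$,

$$\det(\mathbf I-\mathbf T_{11})\det(\mathbf I-t\tilde{\mathbf T})=\det\big(\mathbf I-\mathbf T\operatorname{diag}(\mathbf I,t\mathbf I)\big).$$

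Also, $\lambda_j\operatorname{diag}(\mathbf I,t_j\mathbf I)=\mathbf I+\beta_j\mathbf\Sigma$. Replacing $\mathbf T$ by $\lambda_j\mathbf T$ and multiplying over $j$, we obtain

$$\mathrm E_P\big[e^{\operatorname{tr}\mathbf T\mathbf G}\mid\mathcal O\big]=\prod_j\det(\mathbf I-\lambda_j\mathbf T)^{-N_j}\prod_j\det(\mathbf I-\mathbf T-\beta_j\mathbf T\mathbf\Sigma)^{-m\omega_j}.$$

The first product is $\Psi_Q(\mathbf T)$. Since $\sum_j\omega_j=0$, the second equals $\prod_j\det(\mathbf I-\beta_j\mathbf W\mathbf\Sigma)^{-m\omega_j}$. Expand its logarithm, use $\rho_k=0$ for $k<p$, and average over $\mathcal O$. ∎

### C. Reduction to a sum over permutations

We shall repeatedly use the cycle index identity

$$\exp\Big(\sum_{k\ge1}\frac{h_k}kx^k\Big)=\sum_{d\ge0}\frac{x^d}{d!}\sum_{\pi\in S_d}\ \prod_{\text{cycles }\mathfrak c\text{ of }\pi}h_{|\mathfrak c|},\tag{6}$$

together with $\prod_{\mathfrak c}\operatorname{tr}\mathbf B^{|\mathfrak c|}=\operatorname{tr}(\pi\mathbf B^{\otimes d})$.

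Both $P$ and $Q$ are invariant under left multiplication by unitary matrices. Averaging $f$ over this action preserves both means and does not increase $\operatorname{Var}_Qf$. By the first fundamental theorem of invariant theory [24], we may therefore assume that $f$ is a polynomial of degree at most $\ell$ in the entries of $\mathbf G$.

With $\mathbf T=\mathbf W(\mathbf I+\mathbf W)^{-1}$, expand in monomials of the entries of $\mathbf W$:

$$\frac{e^{\operatorname{tr}\mathbf T\mathbf G}}{\Psi_Q(\mathbf T)}=\sum_\alpha\mathbf W^\alpha\varphi_\alpha(\mathbf G),\qquad\mathbf W^{\otimes d}=\sum_{|\alpha|=d}\mathbf W^\alpha\mathbf E_\alpha .$$

The polynomial $\varphi_\alpha$ equals $(\mathbf G^{\mathsf T})^\alpha/\alpha!$ plus terms of lower degree. We can thus write $f=\sum_{|\alpha|\le\ell}f_\alpha\varphi_\alpha$. Set $\mathbf F_d=\sum_{|\alpha|=d}f_\alpha\mathbf E_\alpha$.

Let $\theta(\pi)=\prod_{\mathfrak c}\rho_{|\mathfrak c|}$ and $\mathbf\Theta_d=\sum_{\pi\in S_d}\theta(\pi)\pi$. Since $\mathrm E_Q\varphi_\alpha=0$ for $\alpha\ne0$, equations (4) and (6) give

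$$\mathrm E_Pf-\mathrm E_Qf=\sum_{d=p}^{\ell}\frac1{d!}\operatorname{tr}\big(\mathbf\Theta_d\,\mathrm E[\mathbf\Sigma^{\otimes d}]\,\mathbf F_d\big).\tag{7}$$

We next bound the variance from below by conditioning, as in [14], [15]. Under $Q$, we have $\mathbf G=\mathbf X^\dagger\mathbf X+\mathbf Z$, where $\mathbf X$ is the standard Gaussian $N_0\times n$ block associated with $\lambda_0=1$, and $\mathbf Z$ is independent of it. Therefore

$$\Gamma_{\mathbf W}\triangleq\sum_\alpha\mathbf W^\alpha\,\mathrm E_Q[\varphi_\alpha\mid\mathbf X]=e^{\operatorname{tr}\mathbf T\mathbf X^\dagger\mathbf X}\det(\mathbf I-\mathbf T)^{N_0}.$$

The identity $\mathbf I-\mathbf T-\mathbf T'^\dagger=(\mathbf I-\mathbf T)(\mathbf I-\mathbf W\mathbf W'^\dagger)(\mathbf I-\mathbf T'^\dagger)$ and (6) yield

$$\mathrm E\big[\Gamma_{\mathbf W}\overline{\Gamma_{\mathbf W'}}\big]=\det(\mathbf I-\mathbf W\mathbf W'^\dagger)^{-N_0}=\sum_d\frac1{d!}\operatorname{tr}\big(\mathbf\Omega_d\mathbf W^{\otimes d}(\mathbf W'^{\otimes d})^\dagger\big),$$

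where $\mathbf\Omega_d=\sum_{\pi\in S_d}N_0^{d-|\pi|}\pi$.

Jucys' factorization [25] states that $\mathbf\Omega_d=\prod_{j=1}^d(N_0\mathbf I+\mathbf J_j)$, where the operators $\mathbf J_j=\sum_{i<j}(i\,j)$ commute. They are Hermitian with norm less than $d$. For $d\le N/4$, it follows that $\mathbf\Omega_d\succeq(N/4)^d\mathbf I$. Hence, if $\ell\le N/4$,

$$\operatorname{Var}_Qf\ge\operatorname{Var}\big(\mathrm E_Q[f\mid\mathbf X]\big)=\sum_{d=1}^\ell\frac{\operatorname{tr}(\mathbf\Omega_d\mathbf F_d\mathbf F_d^\dagger)}{d!}\ge\sum_{d=1}^\ell\frac{(N/4)^d}{d!}\|\mathbf F_d\|_F^2 .$$

Applying the Cauchy–Schwarz inequality to (7) gives

$$|\mathrm E_Pf-\mathrm E_Qf|^2\le\operatorname{Var}_Qf\ \sum_{d=p}^\ell\frac{\|\mathbf\Theta_d\,\mathrm E[\mathbf\Sigma^{\otimes d}]\|_F^2}{d!\,(N/4)^d}.\tag{8}$$

### D. Bounding the sum

Take $m=\lfloor\zeta n\,\delta_p(n,\ell)\rfloor$ for a small constant $\zeta>0$, so that $2^pm\le N_1/2$. Since $\delta_p(n,\ell)\ge n^{-1/2}$, for large $n$ we have $m\ge\zeta n\delta_p(n,\ell)/2\ge\zeta\sqrt n/2$. If $\eta$ is small enough in terms of $\zeta$, then (3) gives item 3 of the theorem, and

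$$\ell\le\min\{m^2,N/4\},\qquad m^4\ell^{\,p-2}\le\zeta^4n^p.\tag{9}$$

Let $\mathbf\Sigma'$ be an independent copy of $\mathbf\Sigma$. Each permutation appears in the expansion of $\mathbf\Theta_d^\dagger\mathbf\Theta_d$ with a coefficient of modulus at most $\sum_\pi\theta(\pi)^2$. Hence

$$\|\mathbf\Theta_d\,\mathrm E[\mathbf\Sigma^{\otimes d}]\|_F^2=\mathrm E\operatorname{tr}\big(\mathbf\Theta_d^\dagger\mathbf\Theta_d(\mathbf\Sigma\mathbf\Sigma')^{\otimes d}\big)\le\sum_\pi\theta(\pi)^2\ \sum_\sigma\mathrm E\big|\operatorname{tr}\big(\sigma(\mathbf\Sigma\mathbf\Sigma')^{\otimes d}\big)\big|.$$

For the first sum, use (6) with $h_k=\rho_k^2\le4^pm^2$ and $x=\frac14(d/m^2)^{1/p}\le\frac14$. Since $\rho_k=0$ for $k<p$,

$$\frac1{d!}\sum_\pi\theta(\pi)^2\le x^{-d}e^{m^2(4x)^p}=(4e)^d(m^2/d)^{d/p}.$$

For the second sum, note that $|\operatorname{tr}(\mathbf\Sigma\mathbf\Sigma')^k|\le n$. The variable $\operatorname{tr}\mathbf\Sigma\mathbf\Sigma'=|\mathcal O\cap\mathcal O'|-K^2/n$ is a centered hypergeometric variable, so Hoeffding's bound [26] gives $\mathrm E\,e^{x|\operatorname{tr}\mathbf\Sigma\mathbf\Sigma'|}\le2e^{nx^2/8}$. Using (6) with $x=\frac12\sqrt{d/n}$,

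$$\frac1{d!}\sum_\sigma\mathrm E\big|\operatorname{tr}\big(\sigma(\mathbf\Sigma\mathbf\Sigma')^{\otimes d}\big)\big|\le x^{-d}\,\mathrm E\,e^{x|\operatorname{tr}\mathbf\Sigma\mathbf\Sigma'|+nx^2}\le2\cdot4^d(n/d)^{d/2}.$$

By $d!\le d^d$, (9) and $p\le d\le\ell$, the $d$-th term of the sum in (8) is at most

$$2\Big[64e\,\frac nN\Big(\frac{m^4d^{p-2}}{n^p}\Big)^{1/(2p)}\Big]^d\le2\,(A\zeta^{2/p})^d\,(d/\ell)^{(p-2)/2}.$$

For small $\zeta$, these terms sum to at most $\ell^{-(p-2)/2}$. This proves (2). ∎

## Appendix B: Proof of Theorem 2

### A. Correctness of the estimator

Let $\mathcal L$ be the set of legitimate indices. With probability tending to one, each group contains at most $\varepsilon'n_0$ outliers, and (5) holds for the sample before replacement. Setting $x_i=0$ outside $\mathcal L$ gives, for the observed data,

$$\delta\pm n_0^{-p}\sum_{e\subset\mathcal L}(\operatorname{Re}\tau_e-\mu)x_e\in\mathrm{SOS}.\tag{10}$$

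A grid point $\mu'$ within $\delta$ of $\mu$ is feasible, with $\tilde{\mathrm E}$ the evaluation at $\mathbf 1_{\mathcal L}$. Conditions (a) and (b) are immediate. Condition (c) follows from (10), because $x_e$ and $1-x_e$ are their own squares.

Conversely, let $\mu'$ be feasible. Evaluate (c) at $x=\mathbf 1_{\mathcal L}$, apply $\tilde{\mathrm E}$ to (10), and subtract. This gives

$$|\mu-\mu'|\ n_0^{-p}\sum_{e\subset\mathcal L}\tilde{\mathrm E}[w_e]\le3\delta .$$

By (a), $0\le\tilde{\mathrm E}[w_Iw_j]\le\tilde{\mathrm E}[w_I]$ whenever $w_I$ has degree less than $p$. Condition (b) then implies

$$\sum_{j\in V_r\cap\mathcal L}\tilde{\mathrm E}[w_Iw_j]\ge(1-2\varepsilon')n_0\tilde{\mathrm E}[w_I].$$

Iterating over the groups, we get $|\mu-\mu'|\le3\delta(1-2\varepsilon')^{-p}$. Since also $|\mu-\mu'|\le2^p$, Theorem 2 follows from Proposition 1. The rest of this appendix proves that proposition, so there are no outliers from now on.

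### B. A Kikuchi matrix

Write $\tilde\tau_e=\tau_e-\mu$. Let $\mathcal I$ be the set of tuples $I=(I_2,\dots,I_p)$ with $I_r\subset V_r$ and $|I_r|=\ell$. One step of a Markov chain on $\mathcal I$ consists of the following draws, made independently across groups:

- Draw $i$ uniformly in $V_1$.
- For $r\ge2$, *remove* a uniform element $a_r$ of $I_r$. Then *insert* $b_r$, which equals $a_r$ with probability $1/n_0$ and is otherwise uniform outside the original set $I_r$.

Put $e=(i,b_2,a_3,b_4,\dots)$ and $e'=(i,a_2,b_3,a_4,\dots)$. The alternation between removed and inserted indices is essential below. Define

$$\mathcal K_{IJ}\triangleq\mathrm E_{\rm step}\big[\tilde\tau_e\overline{\tilde\tau_{e'}}\,\mathbf 1_{\{\text{the next state is }J\}}\mid\text{the current state is }I\big].$$

Reversing a step preserves its probability and exchanges $e$ with $e'$. Hence $\mathcal K$ is Hermitian.

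We claim that $\|\mathcal K\|\le\delta^2$ implies (5). For $s\in\{\pm1\}^n$, write

$$F(s)\triangleq n_0^{-p}\sum_e\tilde\tau_es_e=\frac1{n_0}\sum_{i\in V_1}s_iF_i(s),$$

where $F_i$ involves only the groups $r\ge2$. Let $s_I$ be the product of the $s_j$ over all indices in $I$. For a step from $I$ to $J$, we have $s_Is_J=\prod_rs_{a_r}s_{b_r}$. When $I$ is uniform, each pair $(a_r,b_r)$ is uniform on $V_r^2$. Therefore

$$\frac1{|\mathcal I|}\sum_{I,J}s_I\mathcal K_{IJ}s_J=\frac1{n_0}\sum_i|F_i|^2,$$

and consequently

$$2\delta\,(\delta\pm\operatorname{Re}F)=\frac1{n_0}\sum_i|\delta s_i\pm F_i|^2+\frac1{|\mathcal I|}\sum_{I,J}s_I(\delta^2\mathbf I-\mathcal K)_{IJ}s_J .$$

If $\|\mathcal K\|\le\delta^2$, the right side is a sum of squares of polynomials of degree at most $p\ell$. For $x=(1+s)/2$, multilinearity shows that $F(x)$ is the average of the $2^p$ polynomials obtained from $F(s)$ by setting some of the groups to $+1$. This proves the claim.

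### C. Wick expansion

Let $q=2\lceil\ell\log n\rceil$, so that $\ell\le q\le\min\{n,4\ell\log n\}$. Run the chain for $q$ steps from a uniform state. Step $t$ produces a *factor* $\tilde\tau_{e_t}$ of sign $+1$ and a factor $\overline{\tilde\tau_{e'_t}}$ of sign $-1$. Each factor has $p$ *slots*, one per group, and each slot carries a sample index. There are $M=2pq$ slots in total.

Let $\gamma$ be the permutation that keeps each slot in its factor and adds the sign of that factor to its group number, modulo $p$. Call a permutation $\pi$ of the slots *admissible* if it preserves groups and does not fix all the slots of any factor. The complex Wick formula gives

$$\mathrm E_{\mathbf Y}\prod_{t=1}^q\tilde\tau_{e_t}\overline{\tilde\tau_{e'_t}}=N^{-2q}\sum_{\pi\text{ admissible}}\mathbf 1_{\{\text{indices are constant on the cycles of }\pi\}}\prod_{\text{cycles }\mathfrak c\text{ of }\gamma\pi}\operatorname{tr}\mathbf C^{|\mathfrak c|}.\tag{11}$$

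Indeed, without centering, the formula holds with all group-preserving $\pi$. A factor whose slots are all fixed contributes exactly $\mu$, so centering removes these permutations by inclusion–exclusion.

For the variant with $p\le2$, the slots carrying $\mathbf I$ are fixed by $\pi$ and contribute no power of $\mathbf C$. The bounds below for three groups then apply unchanged.

The quantity $\mathrm E\operatorname{tr}\mathcal K^q/|\mathcal I|$ is the expectation of (11) over the chain, restricted to the event that the chain returns to its initial state. Since (11) is nonnegative, we may drop this restriction. Let $L(\pi)$ be the number of cycles of $\gamma\pi$, and let $\mathcal P(\pi)$ be the probability of the event in (11). Then

$$\mathrm E\operatorname{tr}\mathcal K^q\le|\mathcal I|\,A^qn^{-2q}\sum_{\pi\text{ admissible}}\mathcal P(\pi)\,n^{L(\pi)}.\tag{12}$$

In each group $r\ge2$, order the slots chronologically, with removal before insertion within a step. Call a slot *repeated* if its $\pi$-cycle contains an earlier slot.

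For group 1, join two steps whenever a cycle of $\pi$ contains group-1 slots of both. Let $k(\pi)$ be the number of connected components of this graph. Call a step *repeated* if it is not the first of its component.

Let $h$ be the number of repeated removal slots. Let $z$ be the number of repeated insertion slots plus the number $q-k$ of repeated steps. Given the past, a removal takes a prescribed value with probability at most $1/\ell$, and an insertion with probability at most $1/(n_0-\ell)$. The constraints in group 1 hold with probability $n_0^{-(q-k)}$. Hence

$$\mathcal P(\pi)\le A^q\,n^{-z}\,\ell^{-h}.\tag{13}$$

### D. Short cycles force repetitions

**Lemma 3.** *Every admissible $\pi$ satisfies $L-z\le\alpha q$, where $\alpha=p/2$ for $p\ge4$ and $\alpha=15/8$ for $p=3$.*

*Proof.* Let $L_j$ be the number of cycles of $\gamma\pi$ of length $j$. The group of $\gamma\pi(x)$ is the group of $x$ plus the sign of the factor containing $\gamma\pi(x)$. The signs along a cycle therefore sum to zero modulo $p$. It follows that $L_1=0$, that each 2-cycle joins factors of opposite signs, and that $L_3=0$ when $p\ge4$.

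A 2-cycle consists of slot $r$ of a positive factor and slot $r-1$ of a negative factor. In both groups $r-1$ and $r$, the slots of these two factors lie on a common cycle of $\pi$. Either factor, together with the pair of groups, determines the 2-cycle. We charge it as follows.

- Suppose that the factors belong to the same step. At least one of the two groups is not group 1. The insertion slot of the step in that group is repeated, and we charge it.
- Suppose that the steps differ and the later factor has an insertion slot in one of the two groups. That slot is repeated, and we charge it.
- Otherwise, by the alternation in $e$ and $e'$, the pair of groups is $\{1,2\}$ or $\{p,1\}$, and the later factor has a removal slot in the group other than 1. Its step is repeated, and we charge the step.

An insertion slot receives at most two charges, one for each adjacent group. A step also receives at most two, because exactly one of its factors has a removal slot in group 2, and exactly one has a removal slot in group $p$. Thus $L_2\le2z$. For $p\ge4$,

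$$L\le L_2+\frac{M-2L_2}4\le\frac{pq}2+z .$$

Now let $p=3$. A 3-cycle visits factors of a single sign, and by admissibility it visits at least two of them. It enters and leaves its latest factor through arcs of $\pi$ in two different groups. Two slots of that factor therefore share their $\pi$-cycles with earlier steps, and at most one of them is a removal slot.

We can thus charge the 3-cycle to a repeated insertion slot, or to one of the two group-1 slots of a repeated step. A slot $x$ can be charged only by the cycles containing $x$ or $\pi^{-1}(x)$. Hence $L_3\le4z$, and

$$L\le\tfrac5{16}M+\tfrac6{16}L_2+\tfrac1{16}L_3\le\tfrac{15}8q+z.\qquad∎$$

### E. Conclusion

Let $\kappa(\pi)$ be the number of orbits of the group generated by $\gamma$ and $\pi$. In group 1, suppose that $\pi$ has $g$ cycles, of which $g_1$ are fixed points.

By admissibility, each orbit contains at least two factors. It therefore contains either a nontrivial group-1 cycle or two group-1 fixed points. This gives $\kappa\le g-g_1/2$. Moreover, $z+h=(q-k)+|\pi|-(2q-g)$. Consequently,

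$$L-z-h\le(L-|\pi|-\kappa)+q+k-g_1/2 .$$

Write $n^{L-z}\ell^{-h}=(n/q)^{L-z}(q/\ell)^hq^{L-z-h}$. By (12), (13) and Lemma 3,

$$\mathrm E\operatorname{tr}\mathcal K^q\le|\mathcal I|\,A^q\,n^{-2q}(n/q)^{\alpha q}(4\log n)^Mq^q\sum_{\pi\text{ admissible}}q^{L-|\pi|-\kappa}\,q^{k-g_1/2}.$$

Relabeling the negative factors commutes with $\gamma$. It preserves admissibility and the values of $L$, $|\pi|$, $\kappa$ and $g_1$. Averaging over such relabelings, Lemma 4 of Appendix C lets us replace $q^{k-g_1/2}$ by $4^q$. Lemma 5 bounds the remaining sum by $(A\log n)^M$.

Since $|\mathcal I|\le n^{p\ell}\le e^{pq}$, $q\ge\ell$ and $\alpha>1$, we arrive at

$$\mathrm E\operatorname{tr}\mathcal K^q\le\big[A(\log n)^{4p}\,n^{\alpha-2}\,\ell^{1-\alpha}\big]^q .$$

As $q$ is even, Markov's inequality gives $\|\mathcal K\|\le eA(\log n)^{4p}n^{\alpha-2}\ell^{1-\alpha}$ with probability at least $1-e^{-q}\ge1-n^{-2}$. For large $A_0$ and $n$, this bound is at most $\delta^2$. Proposition 1 follows. ∎

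## Appendix C: Combinatorial Results

We keep the notation of Appendix B.

**Lemma 4.** *Fix an admissible $\pi$ and relabel the negative factors uniformly at random. Then $\mathrm E\,q^k\le4^qq^{g_1/2}$.*

*Proof.* The group-1 cycles of $\pi$ partition the factors into blocks, $g_1$ of which are singletons. The steps form a uniform perfect matching between positive and negative factors, and $k$ counts the components formed by the blocks and the matching.

Reveal the matching one pair at a time, finishing each component before starting the next. Start at an unvisited singleton whenever one exists. A revealed pair can complete a component in only two ways.

First, the new partner may be an unvisited singleton. The component then also started at a singleton, so this happens at most $g_1/2$ times.

Second, the partner may be the only other unmatched factor of the component. When $j$ pairs remain, this has conditional probability at most $1/j$. Therefore

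$$\mathrm E\,q^k\le q^{g_1/2}\prod_{j=1}^q\Big(1+\frac qj\Big)=q^{g_1/2}\binom{2q}q\le4^qq^{g_1/2}.\qquad∎$$

**Lemma 5.** *We have $\sum_{\pi\in S_M}q^{L(\pi)-|\pi|-\kappa(\pi)}\le(A\log n)^M$.*

*Proof.* We build $\pi=\sigma_1\cdots\sigma_M$ sequentially, with $\sigma_j=(x_j\,y_j)$. At stage $j$, call the slots $x_1,\dots,x_{j-1}$ used. Let $x_j$ be the first unused slot in the orbit of $x_{j-1}$ under $\langle\gamma,\sigma_1,\dots,\sigma_{j-1}\rangle$. If there is none, or if $j=1$, let it be the first unused slot overall. Then choose any unused slot $y_j$, possibly $x_j$ itself.

Each $\pi$ arises exactly once, since $y_1=\pi(x_1)$ and so on inductively. The product $\sigma_{j+1}\cdots\sigma_M$ fixes $x_j$. Hence exactly $|\pi|$ of the $\sigma_j$ are nontrivial, and each acts within a cycle of $\pi$. In particular, the final orbits are those of $\langle\gamma,\pi\rangle$.

Follow the partial products $\gamma\sigma_1\cdots\sigma_j$. A nontrivial $\sigma_j$ does one of three things, to which we assign weights:

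- it splits a cycle (weight $1$);
- it merges cycles from different orbits (weight $q^{-1}$);
- it merges cycles from the same orbit (weight $q^{-2}$).

A trivial $\sigma_j$ has weight $1$. If the three cases occur $j_0,j_1,j_2$ times, then $L=2q+j_0-j_1-j_2$, $|\pi|=j_0+j_1+j_2$ and $\kappa=2q-j_1$. The product of the weights is therefore $q^{L-|\pi|-\kappa}$.

Define the potential of a permutation as the product of the reciprocals of its cycle lengths. It lies in $[2^{-M},1]$. At a given stage, sum over $y_j$ the weight times the ratio of the new potential to the old one. The contributions are as follows.

- The trivial choice contributes $1$.
- Splits of a cycle of length $v$ contribute at most $\sum_{i=1}^{v-1}\frac v{i(v-i)}\le2+2\log M$.
- A merge multiplies the potential by at most the length of the shorter cycle. By the rule for choosing $x_j$, an unused slot outside the current orbit lies in an untouched cycle of length $p$. Merges across orbits thus contribute at most $Mp/q=2p^2$.
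- Merges within an orbit contribute at most $M^2/q^2=4p^2$.

The total is at most $A\log n$. Iterating over the $M$ stages and dividing by the smallest possible potential $2^{-M}$ proves the lemma. ∎

## Appendix D: Proof of Corollary 1

By (2), every nonnegative polynomial $f$ of degree at most $2\ell$ satisfies

$$\mathrm E_Pf\le2(\mathrm E_Qf^2)^{1/2}.\tag{14}$$

This transfers norm bounds from $Q$ to $P$. Let $\mathbf B$ be a Hermitian matrix of size at most $n$ whose entries are polynomials in $\mathbf Y$ of bounded degree, with $\|\mathbf B\|\le(n+\|\mathbf Y\|_F)^{O(1)}$. Suppose that $Q(\|\mathbf B\|>t)\le e^{-\Omega(n)}$ for a constant $t>0$.

Take $f=\operatorname{tr}\mathbf B^{2j}$ with $j=\lceil\log^2n\rceil$. Gaussian moment bounds give $\mathrm E_Qf^4\le e^{O(\log^3n)}$. By the Cauchy–Schwarz inequality, $\mathrm E_Qf^2\le2n^2t^{4j}$ for large $n$. Hence, for every constant $t'>t$,

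$$P(\|\mathbf B\|>t')\le3n(t/t')^{2j}\to0.\tag{15}$$

Let $\lambda_-=(1-\sqrt c)^2/2$. Under $Q$, the spectrum of $\mathbf S$ lies in $[\lambda_-,9]$ except with exponentially small probability, by concentration of the extreme singular values of a Gaussian matrix. Apply (15) to $\mathbf B=\mathbf I-\mathbf S/9$. Under $P$, the spectrum then lies in $[\lambda_-/2,18]$ with probability tending to one.

Under $Q$, each $\frac1n\mathbf y_i^\dagger\mathbf S^{-1}\mathbf y_i$ has the law $\mathrm{Beta}(N,n-N)$, which concentrates exponentially around $N/n$. Fix a small $\xi>0$ and a real polynomial $\chi$ with $|x\chi(x)-1|\le\xi$ on $[\lambda_-/2,18]$. Apply (15) to

$$\mathbf B=\operatorname{diag}\Big(\frac1N\mathbf y_i^\dagger\chi(\mathbf S)\mathbf y_i-1\Big),\qquad t=3\xi,\quad t'=4\xi .$$

Since $\xi$ is arbitrary, we obtain, in probability under both laws,

$$\Delta\triangleq\max_i\Big|\frac1N\mathbf y_i^\dagger\mathbf S^{-1}\mathbf y_i-1\Big|\to0 .$$

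Let $d_-$ and $d_+$ be the smallest and largest values of $\frac1N\mathbf y_i^\dagger\hat{\mathbf C}^{-1}\mathbf y_i$. By (1),

$$u(d_+)\mathbf S\preceq\hat{\mathbf C}\preceq u(d_-)\mathbf S .$$

Inverting these inequalities gives $\phi(d_+)\le1+\Delta$ and $\phi(d_-)\ge1-\Delta$. Thus $d_\pm\to\phi^{-1}(1)$ and $u(d_\pm)\to1/\phi^{-1}(1)$, which proves the first limit.

For the second, apply (14) to $f=(\mu_k(\mathbf S)-\mathrm E_Q\mu_k(\mathbf S))^2$. We have $\mathrm E_Qf^2\to0$ by the usual concentration of Wishart moments. Combining this with the first limit and the bound on $\|\mathbf S\|$ completes the proof. ∎
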